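# A short proof of the convergence bound for MCMC methods via atoms and renewal sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** The convergence diagnosis of Romaniuk (2008) rests on a non-asymptotic bound for the distance between a Markov chain and its stationary distribution. We derive this bound from a one-step recursion for the error. One argument covers atoms and renewal sets on an arbitrary state space, provided that the stationary chain renews almost surely. The printed bound omits a summand that appears in its original proof, and its version for renewal sets also has a wrong normalizing constant. We prove the corrected statement and its geometric consequence, and show by examples that corrections are necessary.

**Keywords:** convergence diagnosis, Markov chain Monte Carlo, atom, renewal set, total variation.

## 1. Introduction

An MCMC algorithm simulates a Markov chain whose stationary distribution $\pi$ is the distribution of interest. Its user has to decide after how many steps the law of the chain is close to $\pi$. Romaniuk (2008) bounds the remaining distance by quantities attached to a single atom or renewal set. This inequality is the main result of that paper: it is Lemma 4 there for atoms and Lemma 7 for renewal sets. Lemmas 5 and 8 there substitute geometric estimates into it. We write (R32) for formula (32) of that paper, and similarly for its other formulas.

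The established route to such bounds is the first-entrance last-exit decomposition (see, e.g., Meyn and Tweedie, 1993, Chapter 13; Baxendale, 2005; Bednorz, 2013). The law of the chain is expanded over the first and the last visit to the atom. A separate theorem represents $\pi$ as the normalized occupation measure of an excursion, and the two expansions are matched term by term. A renewal set requires that representation again. Romaniuk approaches it through an invariance computation, a uniqueness theorem and a normalization.

We follow the difference between the two distributions instead, and this saves work in three places. Firstly, no representation of $\pi$ is needed, only the equation $\pi P=\pi$. Secondly, there are no expansions to match, because the terms of the bound are the masses of the terms that solve one recursion. Thirdly, atoms and renewal sets need no separate treatment. The proof uses nothing about Markov chains beyond the Markov property.

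Section 2 fixes the notation. Section 3 contains the proof, a form of the bound that needs no recurrence assumption, and the geometric estimate. Section 4 gives counterexamples to the printed formulas. Section 5 summarizes what has been established.

The tools are classical. The kernel $Q$ used below, and the expansion of $P^n$ in its powers, may be found in Nummelin (1984). That expansion is the algebraic counterpart of the last-exit decomposition. Hervé and Ledoux (2023) use $Q$ to study $\pi$ without a split chain. Zheng, Infanger and Glynn (2022) iterate the stationarity equation along a substochastic kernel. Our telescoping step (10) is the usual argument for the formula of Kac (1947). What this note adds is the arrangement: the recursion is applied to the error and started from $-\pi$, so that it produces the bound directly.

## 2. Basic definitions and facts

Let $(X_k)_{k\ge0}$ be a Markov chain on a measurable space $\mathcal X$, with transition kernel $P$ and stationary probability distribution $\pi$. For a finite signed measure $\mu$ we put $\|\mu\|=|\mu|(\mathcal X)$. On a finite space this is $\sum_y|\mu(y)|$.

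**Definition 1.** A measurable set $\mathcal A$ is a *renewal set* if, for some $0<\epsilon\le1$ and some probability measure $\nu$,
$$P(x,\cdot)\ge\epsilon\,\nu(\cdot)\qquad\text{for all }x\in\mathcal A .$$
For $\epsilon=1$ this forces $P(x,\cdot)=\nu$ on $\mathcal A$, and $\mathcal A$ is then an *atom*.

We generate the chain as in Athreya and Ney (1978) and Nummelin (1978). Whenever $X_k\in\mathcal A$, an independent coin with success probability $\epsilon$ is tossed. On success, $X_{k+1}$ is drawn from $\nu$ and $k$ is called a *renewal time*. On failure, $X_{k+1}$ is drawn from $(P(X_k,\cdot)-\epsilon\nu)/(1-\epsilon)$. For an atom, the renewal times are simply the visits to $\mathcal A$.

Let $\zeta$ be the first renewal time $k\ge1$. The symbols $\Pr_x$ and $\Pr_\pi$ refer to $X_0=x$ and $X_0\sim\pi$. The symbols $\Pr_{\mathcal A}$ and $\mathrm E_{\mathcal A}$ refer to a renewal at time $0$, so that $X_1\sim\nu$. Put
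$$a=\epsilon\,\pi(\mathcal A),\qquad u_0=1,\qquad u_k=\epsilon\,\nu P^{k-1}(\mathcal A),\qquad t_k=\Pr\nolimits_{\mathcal A}(\zeta\ge k)\qquad(k\ge1).$$
Thus $u_k$ and $a$ are the probabilities of a renewal at time $k$ under $\Pr_{\mathcal A}$ and $\Pr_\pi$, respectively. For an atom, $u_k=\Pr_{\mathcal A}(X_k\in\mathcal A)$ and $a=\pi(\mathcal A)$.

Our recurrence assumption is
$$\Pr\nolimits_\pi(\zeta<\infty)=1. \tag{1}$$
For an irreducible chain on a finite space, or any Harris recurrent chain, a set with $\pi(\mathcal A)>0$ is visited infinitely often from every starting point. One of the coins then succeeds almost surely. Hence (1) holds in the ergodic setting of Romaniuk (2008), as does $\Pr_x(\zeta<\infty)=1$ for every $x$.

**Definition 2.** The *residual kernel* is the nonnegative kernel
$$Q(x,\cdot)=P(x,\cdot)-\epsilon\,\mathbf 1_{\mathcal A}(x)\,\nu(\cdot).$$

**Lemma 1.** *For every finite signed measure $\mu$,*
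$$\mu P=\mu Q+\epsilon\,\mu(\mathcal A)\,\nu,\qquad\text{and in particular}\qquad \pi=\pi Q+a\nu. \tag{2}$$
*For every $l\ge1$,*
$$\nu Q^{l-1}(\mathcal X)=t_l,\qquad \pi Q^{l-1}(\mathcal X)=\Pr\nolimits_\pi(\zeta\ge l). \tag{3}$$

*Proof.* Integrating Definition 2 against $\mu$ gives (2). The number $Q(x,B)$ is the probability of moving from $x$ into $B$ without a renewal. So if $X_1\sim\mu$, then $\mu Q^{l-1}(\mathcal X)$ is the probability that none of $1,\dots,l-1$ is a renewal time. Taking $\mu=\nu$ and $\mu=\pi$ gives (3). ∎

## 3. Proposal of a simpler proof

### 3.1. Probability constraints

**Theorem 1.** *Let $\mathcal A$ be an atom or a renewal set, and suppose that (1) holds. Then for every $x\in\mathcal X$ and $n\ge1$,*
$$\|P^n(x,\cdot)-\pi\|\le 2\Pr\nolimits_x(\zeta\ge n)+\sum_{j=1}^{n-1}\Pr\nolimits_x(\zeta=j)\,D_{n-j}, \tag{4}$$
*where*
$$D_m=\sum_{k=0}^{m-1}|u_k-a|\,t_{m-k}+a\,\mathrm E_{\mathcal A}(\zeta-m)_+ . \tag{5}$$

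*Proof.* For $m\ge1$ let $d_m=\nu P^{m-1}-\pi$ be the error $m$ steps after a renewal. Given $\zeta=j<n$, the law of $X_n$ is $\pi+d_{n-j}$. Any two probability measures are at distance at most $2$, so conditioning on $\zeta$ gives
$$\|P^n(x,\cdot)-\pi\|\le 2\Pr\nolimits_x(\zeta\ge n)+\sum_{j=1}^{n-1}\Pr\nolimits_x(\zeta=j)\,\|d_{n-j}\|. \tag{6}$$

Put $d_0=-\pi$. Then
$$d_{k+1}=d_kQ+(u_k-a)\,\nu\qquad(k\ge0). \tag{7}$$
For $k\ge1$ this is (2) with $\mu=d_k$. For $k=0$ it is the equation $\pi=\pi Q+a\nu$. Iterating (7), we get
$$d_m=\sum_{k=0}^{m-1}(u_k-a)\,\nu Q^{m-1-k}-\pi Q^m. \tag{8}$$
By (3) and the triangle inequality,
$$\|d_m\|\le\sum_{k=0}^{m-1}|u_k-a|\,t_{m-k}+\pi Q^m(\mathcal X). \tag{9}$$
By (1) and (3), $\pi Q^l(\mathcal X)\to0$. Hence the last term telescopes:
$$\pi Q^m(\mathcal X)=\sum_{l>m}(\pi-\pi Q)Q^{l-1}(\mathcal X)=a\sum_{l>m}t_l=a\,\mathrm E_{\mathcal A}(\zeta-m)_+ . \tag{10}$$
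Thus $\|d_m\|\le D_m$, and (6) gives (4). ∎

Theorem 1 corresponds to the original statements as follows.

* **Atoms.** Inequality (4) is exactly (R39), the last line of the original proof of Lemma 4, summed over the states. (The term $j=0$ there is zero.) In the displayed statement (R32), the inner sum starts from $k=1$ instead of $k=0$. That version is false; see Section 4.1.
* **Renewal sets.** Inequality (4) is (R53) with the term $k=0$ restored, with $\mathrm E_{\mathcal A}$ in place of $\mathrm E_x$, and with $\epsilon\pi(\mathcal A)$ in place of $\pi(\mathcal A)/\epsilon$. The printed version is false; see Section 4.2.

### 3.2. A form without recurrence

The expectation in (5) involves arbitrarily long excursions. Formula (8) shows that the same bound can be written with only the first $m$ steps after a renewal. In that form it needs neither assumption (1) nor step (10).

**Corollary 1.** *For any atom or renewal set, whether or not (1) holds, inequality (4) is true with $D_m$ replaced by*
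$$D_m^+=2\sum_{k=0}^{m-1}(u_k-a)_+\,t_{m-k}.$$
*If (1) holds, then $D_m^+=D_m$.*

*Proof.* For $m\ge1$ we have $d_m(\mathcal X)=0$, so $\|d_m\|=2\sup_B d_m(B)$. Discarding the negative terms of (8) gives $\|d_m\|\le D_m^+$, and we apply (6).

Evaluating (8) on $\mathcal X$ gives $\pi Q^m(\mathcal X)=\sum_{k=0}^{m-1}(u_k-a)t_{m-k}$. Under (1), formula (10) and the identity $|z|+z=2z_+$ then yield $D_m=D_m^+$. ∎

### 3.3. Geometric estimates

Let $M_1,M_2,M_3>0$, and let $r_1,r_2,r_3>1$ be distinct, as (R43) requires. Put
$$G_n(r)=\sum_{j=0}^{n-1}r_3^{-j}r^{-(n-j)}=\frac{r_3\,(r_3^{-n}-r^{-n})}{r-r_3},$$
$$\Phi_n(c)=\frac{2M_3r_3^{1-n}}{r_3-1}+c\,M_2M_3\,G_n(r_2)+M_1M_2M_3\,\frac{r_1G_n(r_1)-r_2G_n(r_2)}{r_2-r_1}.$$
The left-hand sides of (R43) and (R44) are $\Phi_n\big(\tfrac1{r_2-1}\big)$ and $\Phi_n\big(\tfrac a{r_2-1}\big)$, respectively.

**Corollary 2.** *In the setting of Theorem 1, suppose that $\Pr_x(\zeta<\infty)=1$ and that for all $k\ge1$,*
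$$|u_k-a|\le M_1r_1^{-k},\qquad t_k\le M_2r_2^{-k},\qquad \Pr\nolimits_x(\zeta=k)\le M_3r_3^{-k}. \tag{11}$$
*Then*
$$\|P^n(x,\cdot)-\pi\|\le\Phi_n\Big(1-a+\frac a{r_2-1}\Big)\le\Phi_n\Big(\max\Big\{1,\frac1{r_2-1}\Big\}\Big). \tag{12}$$
*In particular, for $r_2\le2$ the distance is at most the left-hand side of (R43) as printed.*

*Proof.* We have $\Pr_x(\zeta\ge n)\le M_3r_3^{1-n}/(r_3-1)$. In (5) we estimate separately the term $k=0$, the terms $k\ge1$ and the expectation:
$$D_m\le(1-a)M_2r_2^{-m}+M_1M_2\,\frac{r_1^{1-m}-r_2^{1-m}}{r_2-r_1}+\frac{a\,M_2r_2^{-m}}{r_2-1}.$$
Put $m=n-j$, multiply by $M_3r_3^{-j}$ and sum over $0\le j\le n-1$. The added term $j=0$ is nonnegative, so (4) gives the first inequality of (12). The second holds because $\Phi_n$ is increasing and $0\le a\le1$. ∎

This is the corrected form of Lemmas 5 and 8 of Romaniuk (2008). The first condition in (11) concerns the set $\mathcal A$ as a whole, as in (R66). All the numerical examples of that paper have $r_2<1.15$.

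## 4. Examples

### 4.1. Atoms case

**The term $k=0$ is needed.** Take $\mathcal X=\{0,1\}$, $\mathcal A=\{0\}$ and
$$P(0,0)=\tfrac14,\qquad P(0,1)=\tfrac34,\qquad P(1,0)=1. \tag{13}$$
This chain is ergodic, with $\pi=(\tfrac47,\tfrac37)$. Let $x=1$ and $n=2$. Then $\zeta=1$ almost surely and
$$\|P^2(1,\cdot)-\pi\|=2\left|\tfrac14-\tfrac47\right|=\tfrac9{14}.$$
For $j=1$ the inner sum of (R32) is empty. Its right-hand side therefore equals $\tfrac47\,\mathrm E_{\mathcal A}(\zeta-1)=\tfrac37<\tfrac9{14}$, and (R32) fails. Theorem 1 gives $\tfrac67$.

**The summand $1-a$ in (12) cannot be deleted.** Take $\mathcal X=\{0,\dots,N\}$, $\mathcal A=\{0\}$ and $x=N$. From $i<N$ the chain moves to $0$ with probability $0.1$ and to $i+1$ otherwise. From $N$ it moves to $0$ with probability $\tfrac13$ and stays otherwise. The last two conditions of (11) hold with $M_2=r_2=\tfrac{10}9$, $M_3=\tfrac12$ and $r_3=\tfrac32$.

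A chain started at $0$ can be at $N$ only if its last $N$ steps avoided $0$, which has probability at most $0.9^N$. Hence every $u_k$ with $k\ge1$ lies in $[0.1,\,0.1+0.9^N]$, and so does their limit $a$. Every row of $P$ gives mass at least $0.1$ to state $0$, so Doeblin's bound also yields $|u_k-a|\le0.9^k$. The geometric mean of these two estimates gives the first condition of (11), with $M_1=0.9^{N/2}$ and $r_1=(10/9)^{1/2}$.

Starting from $N$, the chain cannot be in $\{n,\dots,N-1\}$ at time $n$. Moreover, $\pi(i)=a\,0.9^i$ for $i<N$. For fixed $n$ and $N\to\infty$ we therefore get
$$\liminf\|P^n(N,\cdot)-\pi\|\ge2\cdot0.9^n,\qquad \Phi_n\big(\tfrac a{r_2-1}\big)\to\tfrac{27}{14}\,0.9^n+\tfrac{15}{14}\big(\tfrac23\big)^n .$$
At $n=10$ the first number exceeds $0.697$ and the second is below $0.692$. So the criterion (R44) fails for large $N$.

### 4.2. Renewal sets case

Return to the chain (13), and regard $\mathcal A=\{0\}$ as a renewal set with $\nu=P(0,\cdot)$ and $\epsilon<1$. Excursions from $0$ have mean length $\tfrac74$, and each visit to $0$ is a renewal with probability $\epsilon$. Thus
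$$\mathrm E_{\mathcal A}\zeta=\frac7{4\epsilon},\qquad \mathrm E_1(\zeta-1)=\frac74\Big(\frac1\epsilon-1\Big).$$

For $x=1$ and $n=2$, the right-hand side of (R53) is $2(1-\epsilon)+1/\epsilon-1$. If $\mathrm E_x$ is read as $\mathrm E_{\mathcal A}$, it is $2(1-\epsilon)+1/\epsilon-\tfrac47$. At $\epsilon=0.95$ both numbers are below $0.59$, while the distance is $\tfrac9{14}>0.64$. So (R53) fails.

The constant $\pi(\mathcal A)/\epsilon$ comes from the representation (R45). In this example that formula would give $\pi$ total mass at least $\pi(\mathcal A)\,\mathrm E_{\mathcal A}\zeta/\epsilon=\epsilon^{-2}>1$.

The same constant appears in hypothesis (R54), which cannot hold for an ergodic chain with $\epsilon<1$ and $\pi(\mathcal A)>0$. The probability of being in $\mathcal A$ tends to $\pi(\mathcal A)$, and the probability of a renewal tends to $\epsilon\pi(\mathcal A)$. Neither limit is $\pi(\mathcal A)/\epsilon$. The first condition of (11) replaces (R54).

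## 5. Concluding remarks

The main inequality of Romaniuk (2008), once corrected, follows from the recursion (7), the triangle inequality and one telescoping sum. It holds for atoms and renewal sets on any state space under assumption (1). In the form of Corollary 1 it holds without that assumption.

The geometric estimate (12) covers every $r_2>1$ and recovers the printed criterion (R43) for $r_2\le2$. For $r_2>2$ it gives that criterion with the factor $1/(r_2-1)$ replaced by $1$. We neither prove nor refute the smaller factor in this range under (11). Its original derivation relies on the false inequality (R32).

## References

Athreya, K. B. and Ney, P. (1978) A new approach to the limit theory of recurrent Markov chains. *Trans. Amer. Math. Soc.* **245**, 493–501.

Baxendale, P. H. (2005) Renewal theory and computable convergence rates for geometrically ergodic Markov chains. *Ann. Appl. Probab.* **15**, 700–738.

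Bednorz, W. (2013) The Kendall theorem and its application to the geometric ergodicity of Markov chains. *Applicationes Mathematicae* **40**, 129–165.

Hervé, L. and Ledoux, J. (2023) Rate of convergence of Nummelin-type representation of the invariant distribution of a Markov chain via the residual kernel. *Electron. Commun. Probab.* **28**, article 58.

Kac, M. (1947) On the notion of recurrence in discrete stochastic processes. *Bull. Amer. Math. Soc.* **53**, 1002–1010.

Meyn, S. P. and Tweedie, R. L. (1993) *Markov Chains and Stochastic Stability*. Springer, London.

Nummelin, E. (1978) A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete* **43**, 309–318.

Nummelin, E. (1984) *General Irreducible Markov Chains and Non-Negative Operators*. Cambridge University Press.

Romaniuk, M. (2008) Convergence diagnosis to stationary distribution in MCMC methods via atoms and renewal sets. *Control and Cybernetics* **37**, 205–229.

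Zheng, Z., Infanger, A. and Glynn, P. W. (2022) A short proof of a convex representation for stationary distributions of Markov chains with an application to state space truncation. arXiv:2208.03446.
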